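# Iterated Multisections and Almost Optimal Branching for Interval Branch-and-Bound in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an inclusion isotone lower bound be given as a black box on the subboxes of a box in $\mathbb R^d$, with $d$ fixed. Cuts are parallel to the axes, with at most $K$ admissible positions per coordinate. Suppose that the smallest branch-and-bound tree proving a given target value has $N$ leaves. We give a deterministic algorithm which, without knowing $N$, proves the same value with $N^{1+o(1)}$ leaves after $N^{1+o(1)}\log K$ evaluations of the bound, all look-ahead included. A variant uses $O(N^{1+\varepsilon}\log K)$ evaluations and returns a tree within a factor $(\log N)^{O(d/\varepsilon)}$ of the smallest. For $K\geqslant N^2+2$, the first cost is optimal in the worst case among deterministic algorithms, up to the factor $N^{o(1)}$. Finding an exactly smallest tree deterministically can require exponentially many evaluations, already for $d=2$.

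**Key words:** Branching rule, global optimization, inclusion isotonicity, interval branch-and-bound method, optimal multisection, oracle complexity.

## 1. Introduction

We study the splitting of boxes in branch-and-bound methods for

$$\text{(Pb 1)}\qquad \min_{x\in X}f(x),\qquad X=X_1\times\dots\times X_d\subset\mathbb R^d .$$

Once a good point is known, it remains to prove that $f\geqslant t$ on $X$, where $t$ is the value at that point minus a tolerance. A method does so by subdividing $X$ until the lower bound on every piece reaches $t$. Some choice of directions and cutting points needs the fewest pieces, say $N$. No branching rule using the same bound can do better. Can an algorithm which learns about the problem only by evaluating the bound come close to $N$?

Lagouanelle and Soubry [14] proposed a *principle of anticipation*: choose the cuts that make the next lower bound as large as possible. For one variable and linear boundary value forms they proved, under a nondegeneracy condition, that the optimal multisection exists and is unique. They left aside its recursive use in a branch-and-bound method, and they observed that it may be expensive to compute.

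We show that an iterated form of this principle answers the question in every fixed dimension and for every inclusion isotone bound. With at most $K$ admissible cutting points per coordinate,

$$N^{1+o(1)}\log K\ \text{ evaluations suffice to build a tree with }\ N^{1+o(1)}\ \text{ leaves.}$$

Up to a subpolynomial factor, all directions and cutting points are thus found at the price of one binary search per leaf of the unknown smallest tree. No regularity of $f$ is needed. The result concerns the proof of a lower bound; the search for a good point is not considered.

Section 2 describes the model and earlier work. Section 3 defines iterated multisections and the algorithm. Section 4 contains the proofs and three lower bounds, and Section 5 gives some consequences.

We use the following notation.

- Logarithms are to base 2 unless a base is shown. An open interval is written $]a,b[$, and $w(I)$ is the width of an interval $I$.
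- $D_i\subset X_i$ is the finite set of *admissible points* in direction $i$. It contains both endpoints of $X_i$, and $2\leqslant\operatorname{card}D_i\leqslant K$. For double precision numbers, $\log K\leqslant64$.
- A *box* is a product $Y=Y_1\times\dots\times Y_d\subseteq X$ of intervals of positive width with admissible endpoints. Two boxes *overlap* if their interiors meet.
- When a direction $i$ is understood, $Y[x,y]$ is the box obtained from $Y$ by replacing $Y_i$ with $[x,y]$.

## 2. Bounds and Trees

### 2.1. ISOTONE BOUNDS

A bounding rule assigns to each box a number $z(Y)\leqslant\inf_Yf$. We assume that it is *isotone*:

$$Y\subseteq Y'\ \Longrightarrow\ z(Y)\geqslant z(Y').$$

Natural interval extensions have this property. So do linear boundary value forms with an isotone enclosure of the derivative, and relaxations that tighten on subboxes.

A *tree* is obtained from $X$ by successive bisections at admissible points. Given the target $t$, a box $Y$ is *eliminated* if $z(Y)\geqslant t$. A *certificate* is a tree whose leaves are all eliminated. We denote by $N$ the least number of leaves of a certificate. We also put

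$$V(n)=\max\Big\{\min_{R\text{ leaf of }\mathcal T}z(R):\ \mathcal T\text{ is a tree with at most }n\text{ leaves}\Big\}.$$

Thus $N\leqslant n$ if and only if $V(n)\geqslant t$.

### 2.2. ONE STEP OF ANTICIPATION

Fix $h\geqslant2$. Consider the rule that replaces each box not yet eliminated by a partition into at most $h$ boxes whose least bound is maximal. The size of its tree is not bounded by any polynomial in $N$.

EXAMPLE. Let $r\geqslant2$ and $m\geqslant1$ be integers. Take $X=[0,1]^2$, $f=0$ and $t=-h^{-rm}$, let the multiples of $h^{-rm}$ be admissible, and put

$$z(Y)=-\min\{w(Y_1),\ (h\,w(Y_2))^r\}.$$

Horizontal strips of height $h^{-m-1}$ are eliminated, so $N\leqslant h^{m+1}$.

Now partition a box of width $a$ and height 1 into at most $h$ boxes. Some horizontal line avoids all horizontal edges and all pieces of height less than $1/h$. The pieces on this line have $z(Y)=-w(Y_1)$, and their widths add up to $a$. Hence the least bound is at most $-a/h$, with equality only for $h$ equal vertical strips. The rule therefore always cuts vertically, and it ends with $h^{rm}$ leaves.

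### 2.3. EARLIER WORK

Rules for choosing directions and multisections are studied in [6, 7] through convergence theorems, worst-case estimates and experiments. Recent forms of anticipation include strong partitioning [12], where a max-min problem for the cutting points is solved locally, and extreme strong branching [8], where one cut is selected by binary search. For Lipschitz bounds, guarantees adapted to each instance are given in [10] for one variable and in [2] for several. They rely on the particular form of those bounds.

For a general bound, the closest methods come from other subjects.

- Dynamic programming over all boxes finds a smallest tree with $O(K^{2d})$ evaluations; see [11, 13] for decision trees.
- When the directions are prescribed, nested binary searches find the cutting points at the cost of a factor $\log K$ per level [17].
- For binary variables, the search procedures of [3, 9] take time $d^{O(\log N)}$.
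- The dyadic boxes of [1] can be used to cover $X$ by eliminated boxes after $N(\log K)^{O(d)}$ evaluations. These boxes overlap and need not form a tree, and the time bound of [1] for managing them has exponent $d/2$.

To our knowledge, no algorithm with running time almost linear in the size of the smallest tree was known for general isotone bounds, even for $d=2$.

We borrow three devices. Cutting at weighted medians, with weights depending on the sides of a box that are visible in the current cell, follows Chan [4]; see also [18]. The greedy sweep with binary search is standard in one-dimensional partitioning [16]. The doubling of weights comes from Littlestone [15] and Clarkson [5].

## 3. Iterated Multisections

### 3.1. DEFINITION

DEFINITION 1. A *$p$-section* of a box divides it along one direction into at most $p$ slabs; a single slab is allowed. The $(p,0)$-multisection of $Y$ has the single cell $Y$. A *$(p,j)$-multisection* consists of a $p$-section followed by a $(p,j-1)$-multisection of each slab.

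Different slabs may be cut in different directions. A $(p,k)$-multisection of $X$ is a tree with at most $p^k$ leaves.

For fixed $p$, the best bound $z_j(Y)$ given by a $(p,j)$-multisection of $Y$ satisfies

$$z_0(Y)=z(Y),\qquad z_j(Y)=\max_{p\text{-sections of }Y}\ \min_{\text{slabs }Y'}z_{j-1}(Y').\tag{1}$$

For $d=1$ and the linear boundary value form, $z_1$ is the bound of the optimal kite of [14], with centers restricted to admissible points. Formula (1) applies the principle of anticipation to its own result.

### 3.2. THE SWEEP ALGORITHM

Let $p$ and $k\geqslant1$ be integers with $p\geqslant\max\{4,2d,2k\}$, and put

$$q=p+\lfloor p/k\rfloor,\qquad s=8k\lceil\log p\rceil-1,\qquad b=dq(s+1),\qquad\Gamma=k^{k+1}.\tag{2}$$

For each level $j\in\{1,\dots,k\}$ and each direction $i$, the algorithm keeps a positive weight function $\rho_{j,i}$ on $D_i$. These functions are shared by all calls. A *median* of $]y,y'[$ is an admissible point $c\in\,]y,y'[$ such that $]y,c[$ and $]c,y'[$ each carry at most half the weight of $]y,y'[$.

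**Algorithm** Sweep$(j,Y)$

If $j=0$, evaluate $z(Y)$. Succeed if $z(Y)\geqslant t$, and fail otherwise.

If $j\geqslant1$, treat the directions $i=1,\dots,d$ in turn. For each, write $Y_i=[\alpha,\beta]$, set $x:=\alpha$, start with an empty list of slabs, and repeat the following *move* $q$ times.

- **Step 1.** Call Sweep$(j-1,Y[x,\beta])$. If it succeeds, add this slab and its multisection to the list, return the list, and succeed.
- **Step 2.** Set $y:=x$ and $y':=\beta$. Repeat the following $s$ times, stopping earlier if $]y,y'[$ contains no admissible point. Take a median $c$ of $]y,y'[$ for $\rho_{j,i}$ and call Sweep$(j-1,Y[x,c])$. Set $y:=c$ if it succeeds, and $y':=c$ if it fails.
- **Step 3.** Double $\rho_{j,i}$ on $]y,y'[$. If $y>x$, add $Y[x,y]$ and its multisection to the list. Set $x:=y$.

If no direction leads to success, fail.

A *run* sets all weights to 1 and then calls Sweep$(k,X)$ repeatedly, keeping the weights from one call to the next. These are its *main calls*. The run stops at the first success, or after $\lfloor2\Gamma\log K\rfloor+1$ main calls.

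### 3.3. INTERPRETATION

Testing whether $z_k(X)\geqslant t$ by nested binary searches would cost a factor $(\log K)^k$. Step 2 instead interrupts each search after $s$ trials, where $s$ does not depend on $K$. Step 3 records where it stopped, so that later searches are more precise there.

The sweep also allows slightly more than $p$ slabs. Because of this surplus, a failed call contains many moves that either increase the weight of a correct cutting point or point to a failure one level below. This makes the number of failures small.

## 4. Theoretical Results

We first compare an arbitrary tree with iterated multisections. Fix a tree $\mathcal T$ and a number $\lambda\geqslant1$. For a leaf $R$ overlapping a box $Y$, let $e_i(R,Y)\in\{0,1,2\}$ be the number of endpoints of $R_i$ in the interior of $Y_i$. Put

$$\omega_i(R,Y)=\max\{1,\lambda e_i(R,Y)\},\qquad \Phi(Y)=\sum_{R\text{ overlapping }Y}\ \prod_{i=1}^d\omega_i(R,Y).$$

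LEMMA 1. *If $Y$ is contained in no leaf of $\mathcal T$, there is a direction $i$ such that $e_i(R,Y)\geqslant1$ for every leaf $R$ overlapping $Y$. In particular $\Phi(Y)\geqslant2\lambda$.*

*Proof.* Take the smallest node of $\mathcal T$ containing $Y$. It is not a leaf, so it is cut at a point $c$ in some direction $i$. By minimality, $c$ is interior to $Y_i$.

A leaf $R$ overlapping $Y$ descends from this node, so $R_i$ lies on one side of $c$. Since $R_i$ also meets the interior of $Y_i$, its endpoint nearest to $c$ is interior to $Y_i$.

At least two leaves overlap $Y$, and each contributes at least $\lambda$ to $\Phi(Y)$. ∎

LEMMA 2. *If $Y$ is contained in no leaf of $\mathcal T$ and $p\geqslant2$, then $Y$ has a $p$-section whose slabs $Y'$ all satisfy*

$$\Phi(Y')\leqslant\Big(\frac1p+\frac1\lambda\Big)\Phi(Y).$$

*Proof.* Let $i$ be given by Lemma 1. For each leaf $R$ overlapping $Y$, place the mass $\mu(R)=\prod_{l\ne i}\omega_l(R,Y)$ at each endpoint of $R_i$ interior to $Y_i$. Let $M$ be the total mass. As $e_i(R,Y)\geqslant1$ for all these leaves,

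$$\Phi(Y)=\lambda M,\qquad \sum_R\mu(R)\leqslant M .$$

For $l=1,\dots,p-1$, cut at the least point $u$ such that $]-\infty,u]$ has mass at least $lM/p$, ignoring repeated points. These points carry mass, so they are admissible and interior to $Y_i$. For each resulting slab $Y'$, the interior of $Y'_i$ has mass at most $M/p$.

Every leaf overlapping $Y'$ overlaps $Y$. Its factors in the directions other than $i$ are unchanged, and $\omega_i(R,Y')\leqslant1+\lambda e_i(R,Y')$. Therefore $\Phi(Y')\leqslant M+\lambda M/p$. ∎

THEOREM 1. *Let $p\geqslant2$, $k\geqslant1$ and $n\geqslant1$ be integers such that*

$$p^k\geqslant3n(2pk)^{d-1}.\tag{3}$$

*For every tree $\mathcal T$ with at most $n$ leaves, $X$ has a $(p,k)$-multisection each of whose cells lies in a leaf of $\mathcal T$. Consequently, for every isotone bound,*

$$V(n)\leqslant z_k(X)\leqslant V(p^k).$$

*Proof.* Take $\lambda=pk$, so that $\Phi(X)\leqslant n(2\lambda)^d$. For $k$ generations, apply Lemma 2 to every box not contained in a leaf, and leave the other boxes undivided.

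If a final cell $Y$ were contained in no leaf, neither would any of its ancestors be. We would then have

$$\Phi(Y)\leqslant n(2\lambda)^dp^{-k}(1+1/k)^k<3n(2\lambda)^dp^{-k}\leqslant2\lambda,$$

contrary to Lemma 1.

Applying this to a tree that attains $V(n)$, and using isotonicity, gives $V(n)\leqslant z_k(X)$. The other inequality follows from Definition 1. ∎

We now analyze the algorithm, with the parameters (2).

LEMMA 3.

(1) *A main call makes at most $b^k$ evaluations. If it succeeds, it returns a certificate with at most $q^k$ leaves.*

(2) *After $F$ main calls of a run, each function $\rho_{j,i}$ has total weight at most $K\,2^{F/(2\Gamma)}$.*

*Proof.* (1) A call of level $j\geqslant1$ makes at most $dq(s+1)=b$ calls of level $j-1$. If it succeeds, its list consists of at most $q$ consecutive slabs that fill $Y$, and each of them comes from a successful call. Both statements follow by induction.

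(2) Calls of lower level do not change $\rho_{j,i}$. Each trial of Step 2 at least halves the weight of $]y,y'[$. Hence Step 3 multiplies the total weight by at most $1+2^{-s}$.

One main call contains at most $qb^{k-j}\leqslant b^k$ moves of level $j$ in direction $i$. It therefore increases the logarithm of the total weight by at most $b^k2^{-s}\log e$.

We have $k\leqslant p/2$, $dq\leqslant p^2$ and $s+1\leqslant4p\lceil\log p\rceil\leqslant p^3$. Thus

$$3\Gamma b^k\leqslant3k\,2^{-k}p^{6k}\leqslant2p^{6k}\leqslant\tfrac12p^{8k}\leqslant2^s .$$

Since $\log e<3/2$, the increase is less than $1/(2\Gamma)$. ∎

THEOREM 2. *Let $z$ be isotone and $p\geqslant\max\{4,2d,2k\}$. If $z_k(X)\geqslant t$, then the run succeeds.*

*Proof.* Fix a $(p,k)$-multisection of $X$ whose cells are all eliminated. We call its boxes *reference boxes*. The box $X$ has level $k$, its slabs have level $k-1$, and so on down to the cells, of level 0.

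Suppose that the first $F$ main calls fail, and consider everything done during these calls. Put

$$\Lambda=\log K+\frac F{2\Gamma}.$$

By Lemma 3, for each pair $(j,i)$, no point has its weight $\rho_{j,i}$ doubled more than $\Lambda$ times.

For a reference box $R$ of level $j$, let $\varphi(R)$ be the number of failed calls Sweep$(j,Y)$ with $Y\subseteq R$. Repeated calls on the same box are counted separately. Let $\varphi_j$ be the maximum of $\varphi(R)$ over the reference boxes of level $j$. Then $\varphi_k=F$, and isotonicity gives $\varphi_0=0$.

Let $R$ have level $j\geqslant1$. Its $p$-section has a direction $i$ and a set $U$ of at most $p-1$ cutting points. If $R$ is undivided, take $U=\emptyset$ and any $i$.

A failed call Sweep$(j,Y)$ with $Y\subseteq R$ completes $q$ moves in direction $i$. For each move, consider the values $x\leqslant y<y'$ at the end of Step 2. The move contains a failed call Sweep$(j-1,Y[x,y'])$, made in Step 1 or in Step 2. At least one of the following holds.

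1. *$U$ meets $]x,y]$.* Within one call, the intervals $]x,y]$ of different moves are disjoint. So this happens for at most $p-1$ of the $q$ moves.
2. *$U$ meets $]y,y'[$.* Step 3 then doubles $\rho_{j,i}$ at a point of $U$. Over all calls together, this happens at most $(p-1)\Lambda$ times.
3. *$U$ misses $]x,y'[$.* Then $Y[x,y']$ lies in a slab $R'$ of $R$, and the failed call on it is counted in $\varphi(R')$. Different moves give different calls.

Summing over the $\varphi(R)$ failed calls, we obtain

$$(q-p+1)\,\varphi(R)\leqslant(p-1)\Lambda+\sum_{\text{slabs }R'}\varphi(R')\leqslant p\,(\Lambda+\varphi_{j-1}).$$

As $q-p+1>p/k$, it follows that $\varphi_j\leqslant k(\Lambda+\varphi_{j-1})$. Hence

$$F\leqslant(k+k^2+\dots+k^k)\Lambda\leqslant\Gamma\Lambda=\Gamma\log K+F/2 .$$

Thus $F\leqslant2\Gamma\log K$, and the run is allowed more main calls than that. ∎

It remains to choose $p$ and $k$.

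(MAIN) THEOREM 3. *Let $z$ be an isotone bound, and suppose that a certificate for the target $t$ exists. Let $N$ be the least number of leaves of a certificate, and put $g=\lceil\log N\rceil+2d$. Each of the following is achieved by a deterministic algorithm which is not given $N$ and uses $z$ only through tests $z(Y)\geqslant t$.*

(1) *A certificate with at most $AN$ leaves is found with at most $AN\log K$ evaluations, where*

$$\log A\leqslant C\big(\sqrt{dg\log g}+d\log g\big)$$

*and $C$ is an absolute constant. In particular $A=N^{o(1)}$ as $N\to\infty$ if $d$ is fixed, or more generally if $d=o(\log N/\log\log N)$.*

(2) *For fixed $d$ and $\varepsilon\in\,]0,1]$, a certificate with $O(N(\log2N)^{18d/\varepsilon})$ leaves is found with $O(N^{1+\varepsilon}\log K)$ evaluations.*

*In both cases the number of other operations is $O(d+\log K)$ times the stated bound on evaluations, admissible points being addressed by their ranks.*

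*Proof.* We make one run for each of $n=1,2,4,\dots$ until a run succeeds. Put $g_n=\log n+2d$. We shall choose an integer $p\geqslant2g_n$, and we set

$$k=\lceil\log_p(3n)\rceil+2d-2 .$$

Since $p\geqslant4$,

$$1\leqslant k\leqslant\log_pn+2d\leqslant g_n\leqslant p/2 .$$

Hence $p\geqslant\max\{4,2d,2k\}$, and

$$3n(2pk)^{d-1}\leqslant3np^{2d-2}\leqslant p^k\leqslant np^{2d}.$$

If $n\geqslant N$, Theorem 1 gives $z_k(X)\geqslant t$, and the run succeeds by Theorem 2. All runs that are made therefore have $n<2N$ and $g_n\leqslant g$. Their values of $n$ add up to less than $4N$.

By Lemma 3, a successful run returns at most

$$q^k\leqslant(1+1/k)^kp^k\leqslant3np^{2d}\tag{4}$$

leaves. Any run makes at most $3\Gamma b^k\log K$ evaluations. Since $3k\leqslant3^k$, this is at most $(24dk^2\lceil\log p\rceil)^kq^k\log K$, and hence at most

$$3np^{2d}\,\big(12g_n^3\lceil\log p\rceil\big)^{\log_pn+2d}\,\log K.\tag{5}$$

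(1) Take $p=2^\nu$ with

$$\nu=\Big\lceil\max\Big\{\log(2g_n),\ \sqrt{(g_n\log g_n)/d}\Big\}\Big\rceil .$$

As $g_n\geqslant2$, we have $\nu\leqslant g_n$ and $12g_n^3\nu\leqslant g_n^8$. The logarithm of the factor multiplying $n\log K$ in (5) is then at most

$$2+2d\nu+8\Big(\frac{g_n}\nu+2d\Big)\log g_n=O\big(\sqrt{dg\log g}+d\log g\big).$$

This also bounds the logarithm of the factor multiplying $n$ in (4). Summation over the runs proves (1).

(2) Take $p=2g_n^{\lceil8/\varepsilon\rceil}$. The bound on the leaves follows from (4).

For $n$ larger than a constant depending on $d$ and $\varepsilon$, we have $12\lceil\log p\rceil\leqslant g_n$. Moreover

$$g_n^{4\log_pn}=n^{4\log g_n/\log p}\leqslant n^{\varepsilon/2}.$$

So (5) is at most $3p^{2d}g_n^{8d}n^{1+\varepsilon/2}\log K=O(n^{1+\varepsilon}\log K)$. The finitely many smaller values of $n$ contribute $O(\log K)$.

Finally, store each $\rho_{j,i}$ in a segment tree over $D_i$, whose nodes are created when first needed and carry partial sums and pending multipliers. Finding a median or doubling an interval then takes $O(\log K)$ operations. By Lemma 3, the integers involved have $O(\log K)$ bits. A main call contains at most $2b^k$ calls in all, which gives the last assertion. ∎

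### LOWER BOUNDS

In the next three propositions $f=0$, $t=0$, and $z$ takes only the values $0$ and $-1$. An instance is thus a family of eliminated boxes closed under taking subboxes. The *cost* of an algorithm is its number of evaluations plus the number of leaves it returns.

The first proposition shows that, for $K\geqslant N^2+2$, the cost in Theorem 3(1) is optimal up to a factor $O(A)$.

PROPOSITION 1. *Let $d\geqslant1$, $N\geqslant2$ and $K\geqslant N^2+2$. Every deterministic algorithm that returns certificates has cost at least $\frac14(N-1)\log(K-2)$ on some instance whose smallest certificate has $N$ leaves.*

*Proof.* Let $D_1$ have $K$ points, and choose a set $U$ of $N-1$ of its interior points. Eliminate $Y$ exactly when the interior of $Y_1$ misses $U$. Every certificate must cut at all the points of $U$, and the smallest has $N$ leaves.

If the cost is always at most $Q$, the algorithm has at most $2^Q$ possible outputs. Each has fewer than $Q$ cuts, so it is valid for at most $2^Q$ sets $U$. Hence

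$$4^Q\geqslant\binom{K-2}{N-1}\geqslant\Big(\frac{K-2}{N-1}\Big)^{N-1}\geqslant(K-2)^{(N-1)/2}.\qquad∎$$

The second shows that some approximation of $N$ is unavoidable.

PROPOSITION 2. *Let $d=2$ and $m\geqslant1$. There is a family of instances with $N=2m+1$ and $\log K=O(m)$ on which every deterministic algorithm returning smallest certificates needs at least $2^m-1$ evaluations in the worst case.*

*Proof.* Put $M=2^{m+2}$, $H=(m+1)M$ and $X=[0,H]^2$, with the integers as admissible points. For $0\leqslant j<m$, $0\leqslant\xi<2^j$ and $\theta\in\{0,1\}$, let

$$P(j,\xi,\theta)=[jM+\xi,\ (j+1)M+2\xi+\theta]\times[(j+\theta)M,\ H].$$

Let $P'(j,\xi,\theta)$ be its reflection in the diagonal. For integers $\xi,\eta\geqslant0$ with $\xi+\eta\leqslant2^m$, let

$$B(\xi,\eta)=[mM+\xi,H]\times[mM+\eta,H].$$

The *common* boxes are all the $P$, all the $P'$, and the $B(\xi,\eta)$ with $\xi+\eta=2^m$. Each of the $2^m$ instances has one further box $B(\xi^*,\eta^*)$, with $\xi^*+\eta^*=2^m-1$. The eliminated boxes are the subboxes of these listed boxes.

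*A certificate with $2m+1$ leaves.* Suppose that the part of $X$ still to be treated is $[jM+\xi,H]\times[jM+\eta,H]$, with $\xi+\eta=2^j-1$. Cut off a left strip inside $P(j,\xi,0)$ and then a bottom strip inside $P'(j,\eta,1)$, both as large as possible. This leads to stage $j+1$ with the pair $(2\xi,2\eta+1)$. The symmetric order gives $(2\xi+1,2\eta)$. Starting from $(0,0)$ and following the binary digits of $\xi^*$, we reach $B(\xi^*,\eta^*)$ after $2m$ cuts.

*Every smallest certificate uses the further box.* Consider the $2m+1$ points

$$((j+\tfrac12)M,H),\quad(H,(j+\tfrac12)M)\quad(0\leqslant j<m),\qquad(H,H).$$

Each listed box contains exactly one of them, so $N=2m+1$.

Take a certificate of this size and enlarge each leaf, in any way, to a listed box. We get one $P(j,\xi_j,\theta_j)$ and one $P'(j,\eta_j,\theta'_j)$ for each $j$, and one $B(\xi_m,\eta_m)$. These boxes cover the top and right edges of $X$, so

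$$\xi_{j+1}\leqslant2\xi_j+\theta_j,\qquad\eta_{j+1}\leqslant2\eta_j+\theta'_j,\qquad\xi_0=\eta_0=0 .$$

They also cover the point $((j+\frac12)M,(j+\frac12)M)$, so $\theta_j+\theta'_j\leqslant1$. Hence $\xi_m+\eta_m\leqslant2^m-1$. The leaf containing $(H,H)$ therefore lies in no common box.

*Counting evaluations.* An eliminated box lying in no common box is contained in $B(\xi^*,\eta^*)$ but in neither $B(\xi^*+1,\eta^*)$ nor $B(\xi^*,\eta^*+1)$. Its lower left corner is therefore exactly $(mM+\xi^*,mM+\eta^*)$.

Answer all evaluations as if only the common boxes were listed. Each answer excludes at most one instance, so two instances remain after $2^m-2$ evaluations. They have no smallest certificate in common. ∎

The third shows that the range of dimensions in which $A=N^{o(1)}$ cannot be extended to $d=O(\log N)$.

PROPOSITION 3. *Let $c,m\geqslant1$ be integers, $N=2^m$, $d=c\,2^cm$ and $K=3$. Every deterministic algorithm that returns certificates has cost at least $N^c$ on some instance whose smallest certificate has $N$ leaves.*

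*Proof.* Let $D_i=\{0,\frac12,1\}$ and $r=cm$, and choose a set $S$ of $m$ directions. Eliminate a box when it is halved in all the directions of $S$, or in at least $r$ directions. Halving the directions of $S$ gives a certificate with $2^m$ leaves, and a comparison of volumes shows that it is smallest.

A box halved in fewer than $r$ directions is eliminated for at most $\binom rm$ choices of $S$. Since

$$\binom dm\Big/\binom rm\geqslant(d/r)^m=2^r,$$

for any collection of fewer than $2^r$ such boxes there is an $S$ that eliminates none of them.

Suppose that the cost is always less than $2^r=N^c$. Answer that a box is eliminated only when it is halved in at least $r$ directions. The first $2^r-1$ answers are consistent with some $S$. So the algorithm stops after at most $2^r-2$ evaluations and returns fewer than $2^r$ leaves. By volume, one of these leaves is halved in fewer than $r$ directions.

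Some $S$ agrees with all the answers and does not eliminate that leaf. This is a contradiction. ∎

## 5. Applications

### 5.1. BEST BOUND FOR A GIVEN NUMBER OF BOXES

In [14] the number of pieces is given and the bound is maximized. Our algorithm also applies in this form. Let $n$ be a power of 2 and let $\delta>0$. Suppose that $z(X)$ is finite and that a value $\bar f$ of $f$ is known. Then $z(X)\leqslant V(n)\leqslant\bar f$.

A run with the parameters attached to $n$ either returns a certificate for $t$ or, by Theorems 1 and 2, proves that $V(n)<t$. Bisection on $t$ therefore gives a tree with bound at least $V(n)-\delta$ after $O(\log(2+(\bar f-z(X))/\delta))$ runs. For fixed $d$, this tree has $n^{1+o(1)}$ leaves, and each run makes $n^{1+o(1)}\log K$ evaluations.

### 5.2. REAL CUTTING POINTS AND OTHER TESTS

Suppose that $z$ is defined for all real endpoints and is Lipschitz in them. Take a tree with real cutting points that proves $t+\delta$. Round its cuts monotonically to a uniform grid of mesh proportional to $\delta$, and delete the degenerate boxes. The result is a certificate for $t$ with no more leaves. Theorem 3 thus also compares the algorithm with all real trees proving $t+\delta$, with $\log K=O(\log(1/\delta))$ as $\delta\to0$.

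Isotonicity was used only to know that subboxes of the leaves of the comparison tree are eliminated. The test $z(Y)\geqslant t$ may therefore be replaced by any valid elimination test, including tests of feasibility or monotonicity. One then defines $N$ as the least size of a tree such that every subbox of every leaf passes the test. Note also that $d$ counts only the variables on which one branches.

## 6. Conclusion

For isotone bounds in fixed dimension, a single step of anticipation can be far from optimal, while its iteration competes with every tree. A certificate with $N^{1+o(1)}$ leaves can be built with $N^{1+o(1)}\log K$ evaluations, and this cost is essentially optimal for deterministic algorithms when $K\geqslant N^2+2$.

The results are asymptotic and the constants are large; no numerical efficiency is claimed. We do not know whether a constant-factor approximation of $N$ is possible with a number of evaluations polynomial in $N$ and $\log K$, nor whether $A$ can be made polylogarithmic for fixed $d$.
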